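\documentclass[10pt,pra,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ox}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\comb}{\mathfrak{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Two ancilla qubits suffice for reversing unknown qubit-unitary operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown qubit unitary can be reversed, deterministically and exactly, by a circuit that only runs it forwards. The narrowest known circuit for this task has three ancilla qubits. We reduce this number to two. Our circuit acts on three qubits in total, calls the unitary eleven times, and uses no measurement, reset or post-selection. We also prove that the saving cannot be had at the optimal number of four calls: a four-call circuit exists if and only if its ancilla has dimension at least six. For an ancilla of dimension five, exactly five calls are needed. The two-ancilla circuit comes from an identity among eight $3\times3$ matrix polynomials, which leads to a state small enough for the inversion to be completed inside three qubits.
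\end{abstract}

\maketitle

\section{Introduction}

A quantum comb is a circuit with open slots, into which an unknown operation is inserted in order to be transformed~\cite{comb}. Two resources measure its cost. One is the number of calls to the operation. The other is the size of the ancilla that carries quantum information from one slot to the next~\cite{space}.

A basic task for combs is to turn an unknown unitary $U$ into $U^{-1}$. The number of calls needed for this has recently been determined in every dimension, with no limit placed on the ancilla~\cite{chen26,grinko26}. Much less is known about the ancilla. The usual tools, semidefinite programming and averaging over symmetries, rely on convexity, and a bound on the ancilla is a rank constraint that destroys convexity. For a qubit, Mo, Zhang, Chen, Liu, Lin and Wang~\cite{mo} avoided this difficulty by training parameterized circuits, and obtained an exact protocol with three ancilla qubits. To our knowledge, no exact protocol with fewer has been found since, with any number of calls.

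In this work we construct a deterministic and exact protocol with two ancilla qubits. It makes eleven calls, where the protocol of Ref.~\cite{mo} makes four. Some increase is unavoidable, because we prove that four calls require an ancilla of dimension six. Together with two further protocols, this bound gives the minimum number of calls for every ancilla dimension from five upwards. All proofs are analytic.

\section{Results}

\subsection{Combs with a bounded ancilla}

We use the circuit model of Ref.~\cite{mo}, allowing the ancilla to have any dimension. An \emph{$(m,D)$-comb} consists of fixed unitaries $V_0,\dots,V_m$ on $\CC^2\ox\CC^D$. Given a qubit unitary $U$, it performs
\begin{equation}
 \comb(U)=V_m(U\ox I)V_{m-1}\cdots V_1(U\ox I)V_0 .
\end{equation}
Thus $n_a$ ancilla qubits correspond to $D=2^{n_a}$, and nothing is added or discarded along the way. The comb \emph{inverts} if there are unit vectors $\ket{\eta_U}$ with
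\begin{equation}\label{eq:inv}
 \comb(U)\bigl(\ket\psi\ox\ket0\bigr)=U^{-1}\ket\psi\ox\ket{\eta_U}
\end{equation}
for all $U$ and $\ket\psi$. It is \emph{clean} if, in addition, $\ket{\eta_U}$ is independent of $U$ up to a phase. A phase of $U$ only multiplies $\comb(U)$ by a phase, so we take $U\in\SU(2)$ throughout.

We describe an intermediate state $\sum_\ell\Psi_\ell(U)\ket\psi\ox\ket\ell$ by the \emph{list} $(\Psi_1,\dots,\Psi_n)$ of its $2\times2$ blocks. A call multiplies every block on the left by $U$, and a list fits in the circuit if $n\le D$. The Pauli matrices are written $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$, and $\sigma_0=I$.

\subsection{Qubit-unitary inversion}

Exact inversion with a heralded chance of failure was achieved in Ref.~\cite{quintino}. Yoshida, Soeda and Murao~\cite{yoshida} removed the failure for qubits, with four calls and six ancilla qubits. Mo et al.~\cite{mo} lowered the ancilla to three qubits, both for this task and for clean inversion with five calls. With two ancilla qubits, their numerical search reached an average similarity of $0.96$ for four calls and $0.999$ for five. Those data neither supply an exact protocol nor exclude one.

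Subsequent work has concentrated on calls. In dimension $d$, Ref.~\cite{qura} gave a protocol with $O(d^2)$ calls and Ref.~\cite{odake} proved that $d^2$ are necessary. The optimum is now known to be $4$ for $d=2$ and $d^2+1$ for $d\ge3$~\cite{chen26,grinko26}. Joint inversion of many qubits is studied in Ref.~\cite{multi}. Table~\ref{tab} compares our results with the earlier qubit protocols.

\begin{table}[h]
\caption{Deterministic and exact inversion of an unknown qubit unitary.}\label{tab}
\begin{tabular}{lccl}
\toprule
Protocol & Ancilla dimension & Calls & Optimality\\
\midrule
Ref.~\cite{yoshida} & $64$ (six qubits) & $4$ & fewest calls\\
Ref.~\cite{mo} & $8$ (three qubits) & $4$ & fewest calls\\
Theorem~\ref{thm:four} & $6$ & $4$ & smallest ancilla for four calls\\
Corollary~\ref{cor:five} & $5$ & $5$ & fewest calls for this ancilla\\
Theorem~\ref{thm:main} & $4$ (two qubits) & $11$ & at least five calls are needed\\
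\bottomrule
\end{tabular}
\end{table}

\subsubsection{Deterministic and exact protocols with a smaller ancilla}

\begin{theorem}[2-ancilla 11-call Protocol]\label{thm:main}
There is a comb with two ancilla qubits and eleven calls such that, for every $U\in\SU(2)$ and every $\ket\psi$,
\begin{equation}\label{eq:main}
 \comb(U)\bigl(\ket\psi\ox\ket{00}\bigr)=U^{-1}\ket\psi\ox U\ket0\ox U\ket1 .
\end{equation}
\end{theorem}

\noindent\textit{Sketch of Proof.}
A call on half of a Bell pair, followed by a fixed gate, prepares the list
\begin{equation}\label{eq:fourlist}
 \tfrac12\,(U^{-1},\,U^{-1}X,\,U^{-1}Y,\,U^{-1}Z).
\end{equation}
This contains the inverse, but it fills both ancilla qubits. Our first stage uses seven calls to prepare instead
\begin{equation}\label{eq:threelist}
 \tfrac1{\sqrt3}\,(U^{-1},\,U^{-1}X,\,U^{-1}Y),
\end{equation}
which leaves one ancilla level free. The gates between these calls commute with collective rotations of the three qubits, so the stage can be verified on a three-dimensional space.

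The second stage uses the free level to split the block $U^{-1}$ in two. Write $U^{-1}\ket\psi=\phi_0\ket0+\phi_1\ket1$. For a suitable splitting, three more calls copy the label of the unknown basis $\{U\ket0,U\ket1\}$ onto a qubit, and give
\begin{equation}\label{eq:label}
 \phi_0\,\ket0\ox U\ket0\ox\ket1+\phi_1\,\ket1\ox U\ket1\ox\ket0 .
\end{equation}
A call on the third qubit and a controlled swap then yield Eq.~\eqref{eq:main}. The full proof is in Supplementary Note 2.

\medskip
With five ancilla levels, the list~\eqref{eq:fourlist} already leaves a level free. The first stage can then be replaced by a single call.

\begin{corollary}[5-level 5-call Protocol]\label{cor:five}
There is a $(5,5)$-comb that inverts.
\end{corollary}

\subsubsection{Ancilla cost of the protocols with fewest calls}

The next theorem shows that neither protocol can be shortened to four calls.

\begin{theorem}[Ancilla cost of four calls]\label{thm:four}
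A $(4,D)$-comb that inverts exists if and only if $D\ge6$. Every clean $(5,D)$-comb that inverts also has $D\ge6$.
\end{theorem}

\noindent\textit{Sketch of Proof.}
Differentiating Eq.~\eqref{eq:inv}, as in Ref.~\cite{odake}, shows that all blocks are traceless after the second and third calls. At the second call the state is then described by six ancilla vectors, which can be taken mutually orthogonal. The first call forces three of them to be nonzero, and the third call forces the other three to be nonzero. For the converse we write down a protocol whose lists have length at most six. Details are in Supplementary Note 2.

\medskip
In particular, both protocols of Ref.~\cite{mo} use the fewest ancilla qubits possible for their numbers of calls. Fewer than four calls never suffice~\cite{odake}, so the minimum number of calls is four for $D\ge6$ and five for $D=5$.

\section{Discussion}

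We have shown that three qubits in total are enough to reverse an unknown qubit unitary exactly, and we have determined the ancilla dimension needed with four calls. Since $U^T=YU^{-1}Y$ on $\SU(2)$, the same statements hold for transposition.

Three questions remain open. First, the minimum number of calls with two ancilla qubits lies between five and eleven, and we do not claim that eleven is optimal. Second, our circuit leaves $U\ket0\ox U\ket1$ in the ancilla, and we do not know whether a clean two-ancilla protocol exists. Third, we do not know whether one ancilla qubit can suffice. A standard degree argument does show that some ancilla is needed. If $D=1$, we may take all $V_k\in\SU(2)$, and then $U\comb(U)$ would be a constant $\pm I$. But this map is homotopic to $U\mapsto U^{m+1}$, which has degree $m+1$ on the three-sphere $\SU(2)$. The minimum number of ancilla qubits is therefore one or two.

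\clearpage
\begin{center}\Large\textbf{Supplementary Information}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Note 1: More details on combs with a bounded ancilla}

\paragraph*{\textbf{Lists and kernels}.---}
The \emph{kernel} of a list is
\begin{equation}
 K(W,U)=\sum_\ell\Psi_\ell(W)^\dagger\Psi_\ell(U),\qquad W,U\in\SU(2).
\end{equation}
Fixed gates preserve the kernel. The converse is the standard Gram-matrix argument, used for combs in Refs.~\cite{chen26,grinko26}, for example.

\begin{lemma}\label{lem:gram}
If two lists of length at most $D$ have the same kernel, then a unitary on $\CC^2\ox\CC^D$ that does not depend on $U$ maps one to the other.
\end{lemma}
\begin{proof}
The lists define two families of vectors, indexed by $(U,\psi)$, with the same inner products. Sending one family to the other is an isometry between their spans, and it extends to a unitary.
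\end{proof}

We will use the Pauli identity
\begin{equation}\label{eq:pauli}
 \sum_{i=1}^3\sigma_iM\sigma_i=2\tr(M)I-M .
\end{equation}
Put $G=WU^{-1}$ and $T=\frac12\tr G$. Traces on $\SU(2)$ are real, so also $T=\frac12\tr(W^\dagger U)$. By Eq.~\eqref{eq:pauli}, the lists $(U\sigma_\mu/2)_{\mu=0}^3$ and $(U^{-1}\sigma_\mu/2)_{\mu=0}^3$ both have kernel $TI$. Hence one call prepares the list~\eqref{eq:fourlist} whenever $D\ge4$.

\paragraph*{\textbf{Rotation-invariant gates on three qubits}.---}
Let $D=4$. Since swaps are fixed gates, a call may act on any of the three qubits. Let $s=(\ket{01}-\ket{10})/\sqrt2$ and $s_i=(\sigma_i\ox I)s$. The vectors $s,s_1,s_2,s_3$ are orthonormal, so
\begin{equation}\label{eq:J}
 J\ket\psi=\frac1{\sqrt3}\sum_{i=1}^3\sigma_i\ket\psi\ox s_i
\end{equation}
is an isometry. For $g\in\SU(2)$, the operator $g\ox g$ fixes $s$ and commutes with $\sum_i\sigma_i\ox\sigma_i$. Therefore $g^{\ox3}J=Jg$.

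The space $\cM=\spn(\ket{100},\ket{010},\ket{001})$ has the orthonormal basis
\begin{equation}
 v=\frac{2\ket{100}-\ket{010}-\ket{001}}{\sqrt6},\qquad
 v'=\frac{\ket{010}-\ket{001}}{\sqrt2},\qquad
 e=\frac{\ket{100}+\ket{010}+\ket{001}}{\sqrt3}.
\end{equation}
One has $J\ket0=-v$. We write $a=\ket{100}=\sqrt{2/3}\,v+e/\sqrt3$.

The \emph{weight} of a unit vector $q\in\cM$ is $\wt(q)=|\ip eq|^2$. The weights of an orthonormal basis sum to one. We call $q$ \emph{admissible} if $\wt(q)=1/3$. For a variable $w$, define on $\cM$
\begin{equation}
 B_q=B_q(w)=I+(w-1)\ket q\bra q .
\end{equation}
Products of such factors are familiar from quantum signal processing~\cite{haah,laneve}. Here we must work with admissible $q$ only.

\begin{lemma}\label{lem:reduce}
Suppose that $q_1,\dots,q_7$ are admissible and that $B_{q_1}\cdots B_{q_7}B_av=w^4v$ for all $w$. Then a $(7,4)$-comb prepares the list~\eqref{eq:threelist}.
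\end{lemma}
\begin{proof}
Three qubits decompose into one spin $3/2$ and two copies of spin $1/2$. The spin-$3/2$ part meets $\cM$ in $\CC e$. The spin-$1/2$ parts meet it in $\spn(v,v')$, their space of highest-weight vectors. By Schur's lemma, every unitary on $\cM$ that preserves $\CC e$ therefore extends to a three-qubit unitary commuting with all $g^{\ox3}$. For admissible $q$, choose such a unitary $C$ with $Ca=q$, and set
\[
 Q_q(U)=C(U\ox I\ox I)C^\dagger .
\]
This costs one call, and $Q_q(gUg^{-1})\,g^{\ox3}=g^{\ox3}Q_q(U)$. If $U=\operatorname{diag}(z,z^{-1})$, then $Q_q(U)$ preserves $\cM$ and acts on it as $zB_q(z^{-2})$. For $q=a$ we take $C=I$.

For $|w|=1$ the factors are unitary and $B_q(w)^\dagger=B_q(\bar w)$. The hypothesis thus makes $v$ an eigenvector of the adjoint product, with eigenvalue $\bar w^4$. Renaming $\bar w$ as $w$ gives $B_aB_{q_7}\cdots B_{q_1}v=w^4v$. Since $z^8(z^{-2})^4=1$, the identity
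\begin{equation}\label{eq:neutral}
 (U\ox I\ox I)\,Q_{q_7}(U)\cdots Q_{q_1}(U)\,J\ket\psi=J\ket\psi
\end{equation}
holds for diagonal $U$ and $\ket\psi=\ket0$.

Now let $U$ be arbitrary. Each unit eigenvector of $U$ has the form $g\ket0$, with $g\in\SU(2)$ and $g^{-1}Ug$ diagonal. Covariance gives Eq.~\eqref{eq:neutral} for this eigenvector, and linearity gives it for every $\ket\psi$. Hence the seven calls $Q_{q_7}\cdots Q_{q_1}$ send $J\ket\psi$ to $(U^{-1}\ox I\ox I)J\ket\psi$. If we apply $Z$ to the input before $J$, we obtain the list $(U^{-1}\sigma_iZ/\sqrt3)_{i=1}^3$. This is~\eqref{eq:threelist} up to order and fixed phases.
\end{proof}

In the terminology of Ref.~\cite{dong}, Eq.~\eqref{eq:neutral} describes a neutralization comb. We stop it one call before its end.

\section*{Supplementary Note 2: Qubit-unitary inversion task}

\paragraph*{\textbf{Detailed proof for Theorem~\ref{thm:main}}.---}
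We first construct the vectors required by Lemma~\ref{lem:reduce}. As in Ref.~\cite{multi}, phases are chosen by the triangle inequality: for $x,y\ge0$, the modulus $|x+e^{i\delta}y|$ takes every value between $|x-y|$ and $x+y$.

\begin{lemma}\label{lem:word}
There are admissible $q_1,\dots,q_7$ such that $B_{q_1}\cdots B_{q_7}B_av=w^4v$ for all $w$.
\end{lemma}
\begin{proof}
For a unit vector $p\in\cM$, put $A_p=wI+(1-w)\ket p\bra p$. Then $A_pB_p=wI$, and $A_p=B_qB_r$ for every orthonormal basis $(q,r)$ of $p^\perp$. We use two rules.
\begin{enumerate}
\item[(R1)] If $p$ is admissible, then $A_p$ is a product of two factors $B_q$ with admissible $q$. Indeed, $p^\perp$ has an orthonormal basis $(x,y)$ with weights $2/3$ and $0$, and the vectors $(x\pm y)/\sqrt2$ are admissible.
\item[(R2)] Let $(p,c)$ be an orthonormal basis of a plane, and let $b$ be a unit vector along the projection of $v$ onto that plane. Then $B_bv=B_pB_cv$, since both sides multiply that projection by $w$ and fix the rest of $v$. Hence $A_pB_bv=wB_cv$.
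\end{enumerate}
Let $\tau=(5-\sqrt{13})/2$. Then $0.697<\tau<0.698$, and $\tau^2-5\tau+3=0$ gives
\begin{equation}\label{eq:tau}
 \frac{1-\tau}{3-2\tau}=\frac{1+\tau}9 .
\end{equation}

\emph{Step 1: from $a$ to $b$.} Define the unit vectors
\[
 p=\sqrt{1-\tau}\,a-\sqrt\tau\,v',\qquad
 b=\sqrt\tau\,a+\sqrt{1-\tau}\,v',\qquad
 \tilde p=\frac{\sqrt{3(1-\tau)}\,e-\sqrt\tau\,v'}{\sqrt{3-2\tau}} .
\]
Direct calculation and Eq.~\eqref{eq:tau} give $\tilde p\perp v$, $\tilde p\perp b$, and
\[
 \ip ep=\sqrt{\tfrac{1-\tau}3},\quad
 \ip eb=\sqrt{\tfrac\tau3},\quad
 \ip e{\tilde p}=\sqrt{\tfrac{1+\tau}3},\quad
 \ip vb=\sqrt{\tfrac{2\tau}3},\quad
 \ip{\tilde p}p=\tfrac1{\sqrt{3-2\tau}} .
\]
The pair $(p,b)$ is an orthonormal basis of $\spn(a,v')$, and the projection of $v$ onto this plane lies along $a$. By (R2), $A_pB_av=wB_bv$. This vector is orthogonal to $\tilde p$, so
\begin{equation}\label{eq:step1}
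 A_{\tilde p}A_pB_av=w^2B_bv .
\end{equation}

\emph{Step 2: $A_{\tilde p}A_p$ is a product of four admissible factors.} Rule (R1) does not apply to $p$ or $\tilde p$, so we factor the two operators together. An orthonormal basis of $p^\perp$ is
\[
 x=\frac{\sqrt3\,\bigl(e-\ip pe\,p\bigr)}{\sqrt{2+\tau}},\qquad
 y=\frac{\sqrt{3\tau}\,v+\sqrt{2(1-\tau)}\,v'}{\sqrt{2+\tau}} .
\]
It satisfies $\ip ex=\sqrt{(2+\tau)/3}$ and $\ip ey=0$, and by Eq.~\eqref{eq:tau}
\[
 \ip{\tilde p}x=\frac{2\sqrt{1+\tau}}{3\sqrt{2+\tau}},\qquad
 \ip{\tilde p}y=-\frac{\sqrt{2\tau(1+\tau)}}{3\sqrt{2+\tau}} .
\]
For an angle $\gamma$, take the orthonormal basis
\[
 q=\frac{x+\sqrt{1+\tau}\,e^{i\gamma}y}{\sqrt{2+\tau}},\qquad
 r=\frac{\sqrt{1+\tau}\,x-e^{i\gamma}y}{\sqrt{2+\tau}}
\]
of $p^\perp$. Then $q$ is admissible, $\ip er=\ip e{\tilde p}$, and
\[
 \zeta:=\ip{\tilde p}r=\frac{2(1+\tau)+e^{i\gamma}\sqrt{2\tau(1+\tau)}}{3(2+\tau)},\qquad|\zeta|<1 .
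\]
The unit vector $q'=(r-\zeta\tilde p)/\sqrt{1-|\zeta|^2}$ is orthogonal to $\tilde p$. It is admissible exactly when $(1+\tau)|1-\zeta|^2=1-|\zeta|^2$. Completing the square turns this condition into $|(2+\tau)\zeta-(1+\tau)|=1$, that is,
\begin{equation}\label{eq:gamma}
 \bigl|1+\tau-e^{i\gamma}\sqrt{2\tau(1+\tau)}\bigr|=3 .
\end{equation}
We have $1.69<1+\tau<1.70$ and $1.53<\sqrt{2\tau(1+\tau)}<1.54$, so a solution $\gamma$ exists. Fix one.

Let $r'$ complete $(\tilde p,q')$ to an orthonormal basis. Then $\wt(r')=(1-\tau)/3$. Also $r'\perp r$, because $r\in\spn(\tilde p,q')$. Let $p''$ complete $(r,r')$ to an orthonormal basis. Its weight is $1-\frac{1+\tau}3-\frac{1-\tau}3=\frac13$. Thus
\begin{equation}\label{eq:step2}
 A_{\tilde p}A_p=B_{q'}B_{r'}B_rB_q=B_{q'}A_{p''}B_q ,
\end{equation}
and by (R1) this is a product of four admissible factors.

\emph{Step 3: from $b$ back to $v$.} The plane $\spn(b,\tilde p)$ has the orthonormal basis
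\[
 x'=\frac{\sqrt\tau\,b+\sqrt{1+\tau}\,\tilde p}{\sqrt{1+2\tau}},\qquad
 y'=\frac{\sqrt{1+\tau}\,b-\sqrt\tau\,\tilde p}{\sqrt{1+2\tau}},
\]
with weights $(1+2\tau)/3$ and $0$. For an angle $\delta$, take the orthonormal basis
\[
 p'=\frac{x'-\sqrt{2\tau}\,e^{i\delta}y'}{\sqrt{1+2\tau}},\qquad
 c=\frac{\sqrt{2\tau}\,x'+e^{i\delta}y'}{\sqrt{1+2\tau}}
\]
of the same plane. Then $p'$ is admissible and $\wt(c)=2\tau/3$. The projection of $v$ onto the plane lies along $b$, so (R2) gives $A_{p'}B_bv=wB_cv$. Moreover,
\[
 \mu:=|\ip vc|^2=\frac{2\tau}{3(1+2\tau)^2}\,\bigl|\sqrt2\,\tau+e^{i\delta}\sqrt{1+\tau}\bigr|^2 .
\]
We choose $\delta$ so that $\mu=1/(1+2\tau)$, which means
\begin{equation}\label{eq:delta}
 \bigl|\sqrt2\,\tau+e^{i\delta}\sqrt{1+\tau}\bigr|=\sqrt{3+\tfrac3{2\tau}} .
\end{equation}
This is possible because $0.985<\sqrt2\,\tau<0.988$ and $1.302<\sqrt{1+\tau}<1.304$, while the right side lies between $2.26$ and $2.28$.

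Put $c'=(v-\ip cv\,c)/\sqrt{1-\mu}$. Since $v\perp e$, its weight is $\frac\mu{1-\mu}\cdot\frac{2\tau}3=\frac13$. The orthonormal pair $(c,c')$ spans a plane containing $v$, so $B_{c'}B_cv=wv$.

Combining this with Eq.~\eqref{eq:step1} gives
\[
 B_{c'}\,A_{p'}\,(A_{\tilde p}A_p)\,B_av=w^2B_{c'}A_{p'}B_bv=w^3B_{c'}B_cv=w^4v .
\]
By (R1) and Eq.~\eqref{eq:step2}, the operator to the left of $B_a$ is a product of $1+2+4=7$ admissible factors.
\end{proof}

The next lemma is the second stage. It regards the input as $U$ applied to the desired output, a viewpoint also taken in Ref.~\cite{chen26}.

\begin{lemma}\label{lem:finish}
Let $t\in\{1/4,1/3\}$, and let $F_1,\dots,F_n$ be constant matrices with $\sum_\ell F_\ell^\dagger F_\ell=(1-t)I$. If $D\ge\max(4,n+2)$, then four calls convert the list
\[
 (\sqrt t\,U^{-1},\,U^{-1}F_1,\dots,U^{-1}F_n)
\]
into $U^{-1}\ket\psi\ox U\ket0\ox U\ket1$. Here four of the ancilla levels are regarded as two qubits.
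\end{lemma}
\begin{proof}
\emph{First call.} For an angle $\beta$, put
\[
 E_1=\operatorname{diag}\bigl(e^{i\beta}\sqrt{t-1/6},\,\sqrt t\bigr),\qquad E_2=\ket1\bra0/\sqrt6 .
\]
Since $E_1^\dagger E_1+E_2^\dagger E_2=tI$, Lemma~\ref{lem:gram} lets us replace the block $\sqrt t\,U^{-1}$ by $E_1U^{-1}$ and $E_2U^{-1}$. The list now has length $n+2$. Make one call, and use Lemma~\ref{lem:gram} to merge the resulting blocks $F_\ell$. This gives
\[
 (\sqrt{1-t}\,I,\;UE_1U^{-1},\;UE_2U^{-1}).
\]
With $U^{-1}\ket\psi=\phi_0\ket0+\phi_1\ket1$, the corresponding state is
\[
 (U\ox I)\bigl[\phi_0\,(\ket0\ox f_0+\ket1\ox f_2)+\phi_1\,\ket1\ox f_1\bigr],
\]
where
\[
 f_0=\bigl(\sqrt{1-t},\,e^{i\beta}\sqrt{t-1/6},\,0\bigr),\qquad
 f_1=\bigl(\sqrt{1-t},\,\sqrt t,\,0\bigr),\qquad
 f_2=\bigl(0,\,0,\,1/\sqrt6\bigr).
\]
These vectors have squared norms $5/6$, $1$ and $1/6$, and $f_2$ is orthogonal to the other two. The remaining inner product is $\ip{f_1}{f_0}=1-t+e^{i\beta}\sqrt{t(t-1/6)}$. Choose $\cos\beta=9\sqrt2/16$ if $t=1/3$, and $\cos\beta=4\sqrt3/9$ if $t=1/4$. In both cases $\ip{f_1}{f_0}=e^{i\theta}\sqrt3/2$ for a fixed angle $\theta$.

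The vectors $e^{-i\theta}f_0,f_1,f_2$ now have the same Gram matrix as $(\ket{01}-2\ket{10})/\sqrt6$, $s$, $\ket{00}/\sqrt6$. A fixed unitary on the ancilla therefore produces the three-qubit state
\[
 (U\ox I\ox I)\bigl(e^{i\theta}\phi_0\chi_0+\phi_1\chi_1\bigr),\qquad
 \chi_0=\frac{\ket{001}-2\ket{010}+\ket{100}}{\sqrt6},\quad\chi_1=\ket1\ox s .
\]

\emph{Second and third calls.} Call $U$ on qubit 2. Then swap qubits 1 and 2, controlled on qubit 3 being $\ket0$. This gate commutes with $U\ox U\ox I$. It fixes $\chi_1$ and sends $\chi_0$ to $-v=J\ket0$. Now call $U$ on qubit 3. The state is
\[
 U^{\ox3}\bigl(e^{i\theta}\phi_0J\ket0+\phi_1\ket1\ox s\bigr)
 =e^{i\theta}\phi_0\,JU\ket0+\phi_1\,U\ket1\ox s .
\]
By Eq.~\eqref{eq:J}, the isometries $\xi\mapsto J\xi$ and $\xi\mapsto\xi\ox s$ have orthogonal ranges. So one fixed gate performs
\[
 J\xi\mapsto e^{-i\theta}\ket0\ox\xi\ox\ket1,\qquad \xi\ox s\mapsto\ket1\ox\xi\ox\ket0
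\]
for all $\xi\in\CC^2$. It produces the state~\eqref{eq:label}.

\emph{Fourth call.} Call $U$ on qubit 3, and swap qubits 2 and 3 controlled on qubit 1 being $\ket1$. The result is $(\phi_0\ket0+\phi_1\ket1)\ox U\ket0\ox U\ket1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:word}, seven calls prepare the list~\eqref{eq:threelist} with $D=4$. Apply Lemma~\ref{lem:finish} with $t=1/3$ and $n=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
One call prepares the list~\eqref{eq:fourlist}. Apply Lemma~\ref{lem:finish} with $t=1/4$, $n=3$ and $D=5$.
\end{proof}

\paragraph*{\textbf{Detailed proof for Theorem~\ref{thm:four}}.---}
We begin with the lower bound, which assumes no symmetry of the comb. Step 1 is the qubit case of the differentiation method of Ref.~\cite{odake}.

\begin{proof}[Proof that $D\ge6$ is necessary]
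\emph{Step 1: traceless blocks.} Consider an $(m,D)$-comb that inverts, and let $(\Theta^{(k)}_\ell)_\ell$ be its list just after call $k$. Let $\Phi=\comb(U)(I\ox\ket0)=U^{-1}\ox\ket{\eta_U}$. Replace $U$ by $e^{i\epsilon\sigma_j}U$, and compute $-i\Phi^\dagger\,d\Phi/d\epsilon$ at $\epsilon=0$ from both expressions for $\Phi$. This gives
\[
 \sum_{k=1}^m\sum_\ell\Theta_\ell^{(k)\dagger}\sigma_j\Theta^{(k)}_\ell=-\sigma_j+\lambda_j(U)I
\]
for some scalar $\lambda_j(U)$. Multiply by $\sigma_j$, take the trace and sum over $j$. By Eq.~\eqref{eq:pauli} and $\sum_\ell\Theta_\ell^{(k)\dagger}\Theta_\ell^{(k)}=I$,
\begin{equation}\label{eq:sum}
 \sum_{k=1}^m\nu_k(U)=m-3,\qquad \nu_k(U)=\sum_\ell\bigl|\tr\Theta^{(k)}_\ell(U)\bigr|^2 .
\end{equation}
The Haar average of $|\tr(UC)|^2$ is $\frac12\tr(C^\dagger C)$. Since $\Theta^{(1)}_\ell=UC_\ell$ with constant $C_\ell$, the average of $\nu_1$ is $1$. For a clean comb, $\Theta^{(m)}_\ell$ equals $C'_\ell U^{-1}$ up to a phase, with constant $C'_\ell$, so the average of $\nu_m$ is also $1$. The $\nu_k$ are continuous and nonnegative. In both cases of the theorem, Eq.~\eqref{eq:sum} therefore forces $\nu_2=\nu_3=0$ for every $U$.

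\emph{Step 2: six ancilla vectors.} Each block $\Psi(U)$ just before the second call is complex linear in $U$, and $\tr(U\Psi(U))=0$ on $\SU(2)$. This quadratic identity extends to all $2\times2$ matrices, because the real multiples of $\SU(2)$ are a real form of that space. So $(W,U)\mapsto\tr(W\Psi(U))$ is an alternating bilinear form on a four-dimensional space, and such maps $\Psi$ form a space of dimension six.

The six maps $\adj(U)\sigma_i$ and $\sigma_j\adj(U)$ belong to this space, where the adjugate $\adj(U)$ is linear in $U$ and equals $U^{-1}$ on $\SU(2)$. They are independent: if $U^{-1}A+BU^{-1}=0$ for all $U$, with $A$ and $B$ traceless, then $U^{-1}AU$ is constant and $A=B=0$. Hence there are vectors $\alpha_i,\beta_j\in\CC^D$ for which the isometries before and after the second call are
\begin{equation}\label{eq:second}
 \sum_iU^{-1}\sigma_i\ox\alpha_i+\sum_j\sigma_jU^{-1}\ox\beta_j
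 \qquad\text{and}\qquad
 \sum_i\sigma_i\ox\alpha_i+\sum_jU\sigma_jU^{-1}\ox\beta_j .
\end{equation}

\emph{Step 3: orthogonality.} Write $U\sigma_jU^{-1}=\vec n_j\cdot\vec\sigma$, where the $\vec n_j$ are the columns of a rotation matrix. Put
\[
 P_{ii'}=\ip{\alpha_i}{\alpha_{i'}},\qquad h=\sum_j\|\beta_j\|^2,\qquad \vec u_j=\bigl(\ip{\alpha_i}{\beta_j}\bigr)_{i=1}^3,\qquad \kappa_3=-2\operatorname{Im}\ip{\beta_1}{\beta_2},
\]
and define $\kappa_1,\kappa_2$ cyclically. The second map in Eq.~\eqref{eq:second} is an isometry, which reads
\[
 \sum_{i,i'}P_{ii'}\sigma_i\sigma_{i'}+hI
 +\sum_j\Bigl[2(\operatorname{Re}\vec u_j\cdot\vec n_j)I+\bigl(\kappa_j\vec n_j-2\operatorname{Im}\vec u_j\times\vec n_j\bigr)\cdot\vec\sigma\Bigr]=I .
\]
The constant function and the nine entries of a rotation matrix are linearly independent. So each bracket vanishes for all $\vec n_j\in\mathbb R^3$, which gives $\vec u_j=0$ and $\kappa_j=0$. Thus every $\alpha_i$ is orthogonal to every $\beta_j$, and the $\beta_j$ have a real Gram matrix. The constant terms show that $P$ is real and symmetric, with $\tr P=1-h$.

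\emph{Step 4: the first call fixes the $\alpha_i$.} By Step 3, the kernel before the second call is
\[
 \sum_{i,i'}P_{ii'}\sigma_iG\sigma_{i'}+hG,\qquad G=WU^{-1}.
\]
It equals the kernel $\sum_\ell C_\ell^\dagger W^\dagger UC_\ell$ after the first call, which is unchanged by $(W,U)\mapsto(gW,gU)$. So the displayed linear function of $G$ is unchanged by $G\mapsto gGg^{-1}$. As $i\sigma_k$ is conjugate to $-i\sigma_k$, the function vanishes at each $\sigma_k$. Its value there is $2\sum_iP_{ik}\sigma_i-(1-2h)\sigma_k$, so $2P=(1-2h)I$. Taking the trace gives $h=1/4$ and $P=I/4$.

\emph{Step 5: the third call needs every $\beta_j$.} The Gram matrix of the $\beta_j$ is real. A common real rotation of the triples $(\sigma_j)$ and $(\beta_j)$ therefore gives $\sum_j\sigma_j\ox\beta_j=\sum_j\sigma'_j\ox\beta'_j$, with mutually orthogonal $\beta'_j$ and unitary $\sigma'_j$. The isometry before the third call is $H_0+\sum_jH_jU\sigma'_jU^{-1}$, where
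\[
 H_0=V_2\sum_i\sigma_i\ox\alpha_i,\qquad H_j=V_2(I\ox\beta'_j).
\]
These maps from $\CC^2$ to $\CC^2\ox\CC^D$ have operator norms $\sqrt3/2$ and $\|\beta'_j\|$. In terms of their blocks, $\nu_3=0$ says that
\[
 \tr\Bigl[U\Bigl(H_{0,\ell}+\sum_j\sigma'_jH_{j,\ell}\Bigr)\Bigr]=0
\]
for all $U$ and $\ell$. Hence $H_0=-\sum_j(\sigma'_j\ox I)H_j$. If exactly $N$ of the $\beta'_j$ are nonzero, then
\[
 \frac{\sqrt3}2\le\sum_j\|\beta'_j\|\le\sqrt{Nh}=\frac{\sqrt N}2 ,
\]
so $N=3$. The $\alpha_i$ and $\beta'_j$ are thus six nonzero, mutually orthogonal vectors in $\CC^D$.
\end{proof}

The matching protocol follows the pattern of amplitudes $1/2$ and $\sqrt3/2$ in the four-call circuit of Ref.~\cite{mo}. What we add is the check that six ancilla levels hold every step.

\begin{proof}[Proof that $D=6$ suffices for four calls]
With $i$ running from $1$ to $3$, define the lists of length four
\[
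 \cR_t=\Bigl(\sqrt t\,U^{-1},\ \sqrt{\tfrac{1-t}3}\,U^{-1}\sigma_i\Bigr),\qquad
 \cL_t=\Bigl(\sqrt{1-t}\,I,\ \sqrt{\tfrac t3}\,U\sigma_iU^{-1}\Bigr).
\]
By Eq.~\eqref{eq:pauli}, their kernels are $tG+\frac{1-t}3(4TI-G)$ and $(1-t)I+\frac t3(4TG-I)$. With $D=6$, one call takes $\cR_t$ to $\cL_t$. To see this, replace $\sqrt t\,U^{-1}$ by the three blocks $\sqrt{t/3}\,\sigma_iU^{-1}$, make the call, and merge the constant blocks.

The first call prepares $\cR_{1/4}$, which is the list~\eqref{eq:fourlist}, and the second gives $\cL_{1/4}$. For the third, let $(S_\mu)=(I,iX,iY,iZ)$. For $M\in\SU(2)$, Eq.~\eqref{eq:pauli} gives
\[
 \sum_\mu S_\mu MS_\mu=\sum_\mu S_\mu^\dagger MS_\mu^\dagger=-2M^{-1},\qquad
 \sum_\mu S_\mu MS_\mu^\dagger=\sum_\mu S_\mu^\dagger MS_\mu=2\tr(M)I .
\]
It follows that the list $\bigl((U^{-1}S_\mu^\dagger U^{-1}-S_\mu)/\sqrt{12}\bigr)_\mu$ has kernel $(2I+TG)/3$, the same as $\cL_{1/4}$. After a call its kernel is $(TI+2G)/3$, the same as $\cR_{3/4}$. The fourth call gives $\cL_{3/4}$, whose kernel is $TG$. This is also the kernel of $U^{-1}\ket\psi\ox(U\ox I)s$, so Lemma~\ref{lem:gram} supplies the last gate.
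\end{proof}

\end{document}
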